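\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\Id}{\mathbb I}
\newcommand{\E}{\mathrm E}
\newcommand{\by}{\boldsymbol y}
\newcommand{\ep}{\epsilon}
\newcommand{\sd}{\triangle}
\DeclareMathOperator{\tr}{tr}

\title{Exact thresholds for fiducial selection of covariance cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Hannig, Lai and Lee proved that, in fixed dimension, a penalized generalized fiducial distribution identifies the cliques (mutually independent groups of coordinates) of a Gaussian vector. We find the signal that this task requires, with its exact constant, when the dimension $p$ may be nearly exponential in the sample size $n$ and the clique size $m$ may grow. The signal is $n\gamma$, where $\gamma$ is the least mutual information across a cut of a clique. With the best deterministic penalty, the threshold is $6\log p$ for small $m\ge3$, and $\frac14m^2\log\kappa$ for large $m$ and eigenvalues in $[1,\kappa]$. A data-dependent penalty lowers these values to $(3+2\sqrt2)\log p$ and $\frac{1+\sqrt2}2m\sqrt{\log(p/m)}$, and needs no eigenvalue assumption. We give its threshold for all intermediate clique sizes and prove that no method has a smaller one.
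\end{abstract}

\section{Introduction}

A large covariance matrix is much easier to estimate once its coordinates have been divided into independent groups, called cliques. Shi, Hannig, Lai and Lee \cite{SHLL} derived a generalized fiducial distribution (GFD) on clique structures. Their main theorem \cite[Theorem 5.1]{SHLL} says that, for a fixed covariance matrix and a wide range of deterministic penalties, the fiducial probability of the true structure tends to one. They suggested that the argument might extend to $p=o(\sqrt n)$.

Several authors have studied block structures in high dimension. Tan, Witten and Shojaie \cite{TWS} recover the blocks by clustering sample covariances, and Devijver and Gallopin \cite{DG} prove an oracle inequality in Hellinger loss. The closest selection theorem we know is due to Broto et al.\ \cite{Broto}. It proves consistency of a penalized likelihood when $p/n$ has a limit in $(0,1)$, the block sizes are bounded, the eigenvalues are bounded above and below, and every cut of a block is crossed by a covariance of order at least $n^{-1/4}$. If $\gamma$ denotes the least mutual information across such a cut, this requires $n\gamma\gtrsim\sqrt n$.

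We determine the exact thresholds for $n\gamma$ when the cliques have size at most $m$. In the two extreme regimes they are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & best deterministic penalty & data-dependent penalty\\
 & (eigenvalues in $[1,\kappa]$) & (arbitrary eigenvalues)\\ \hline
$m\ge3$, $m^2=o(\log p)$ & $6\log p$ & $(3+2\sqrt2)\log p$\\
$\log p=o(m^2)$, $m=o(p)$ & $\frac14m^2\log\kappa$ & $\frac{1+\sqrt2}{2}\,m\sqrt{\log(p/m)}$
\end{tabular}
\end{center}
The thresholds for deterministic penalties hold when $m^2+m\log p=o(n)$. This range includes $p=o(\sqrt n)$ with unrestricted cliques. Those in the last column hold in the wider range $m\log p+m^{3/2}\sqrt{\log p}=o(n)$, and below them every method fails. Above each threshold the whole fiducial distribution concentrates on the true structure.

Some of our ideas come from other problems. Restricting a GFD to admissible models is due to Williams and Hannig \cite{WH}. Judging a group by all of its partitions underlies info-clustering \cite{Chan}. Wang and Hu \cite{WangHu} use partition tests and the weakest cut to find thresholds for matching the rows of shuffled databases with a known covariance. The order of the signal needed to detect dependence across one known cut was studied in \cite{Ramdas}. Our optimal threshold balances two chi-square tails, as in support recovery for sequence models \cite{BMNT,Gao}. The additional difficulty here is that each clique has exponentially many dependent cuts. We show that these do not affect even the constant, by proving a Gaussian analogue of the fact that a graph has few near-minimum cuts \cite{Karger,GLL}.

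Section~\ref{sec:gfi} recalls the GFD and sets the notation. Section~\ref{sec:sel} states three lemmas and then the selection theorems. Section~\ref{sec:disc} discusses confidence regions and limitations. All proofs are in the Appendix.

\section{Generalized fiducial inference for cliques}\label{sec:gfi}

\subsection{Brief background}

Generalized fiducial inference inverts a data generating equation. The resulting density is proportional to the likelihood times a Jacobian \cite{HILL}. Here the equation is $Y_i=AZ_i$, $i=1,\dots,n$, with independent standard normal vectors $Z_i\in\mathbb R^p$. Let $\Sigma$ be the true covariance matrix, assumed positive definite, and let $S=n^{-1}\sum_iY_iY_i^T$. For a set $B$ of coordinates, $\Sigma_B$ and $S_B$ denote principal submatrices.

A clique model $\cM$ is a partition of the coordinates. The true model $\cM_0$ is the finest one for which $\Sigma$ is block diagonal. By \cite[Section 5.1]{SHLL}, the penalized GFD under the $l_2$-norm is
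\begin{equation}\label{eq:gfd}
r_p(\cM|\by)\propto q_\cM\prod_{B\in\cM}v_{|B|}\,J_B\,(\det S_B)^{-n/2},\qquad
J_B=(\det S_B)^{|B|/2},\quad v_g=\pi^{g^2/2}\frac{\Gamma_g(n/2)}{\Gamma_g(g/2)} .
\end{equation}
Here $q_\cM\ge0$ is the penalty and $\Gamma_g$ is the multivariate gamma function. Given $\cM$, the fiducial covariance blocks are independent and inverse Wishart with parameters $(n,nS_B)$.

\subsection{Signal and scores}

For a partition $\cN$ of a set $B$, let $k$ be the number of parts and $d$ the number of unordered pairs of coordinates in different parts. The total correlation of $\cN$ is
\[
T(\cN)=\frac12\log\frac{\prod_{A\in\cN}\det\Sigma_A}{\det\Sigma_B}.
\]
A \emph{piece} is a subset $A$ of a true clique $C$. Its cut information is the mutual information $I(A)=T(\{A,C\setminus A\})$, with $I(\emptyset)=I(C)=0$.

\begin{defi}
For $2\le m\le p$, the class $\cC(m,\gamma)$ consists of all $\Sigma$ such that each true clique $C$ has $|C|\le m$ and $I(A)\ge\gamma$ for all $\emptyset\ne A\subsetneq C$. The subclass with eigenvalues in $[1,\kappa]$ is $\cC_\kappa(m,\gamma)$. A penalty is \emph{consistent} on a class if $\inf_\Sigma\E_\Sigma\, r_p(\cM_0|\boldsymbol Y)\to1$, the infimum being over that class.
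\end{defi}

The numbers $p,m,\gamma$ may depend on $n$. Put $W_B=\Sigma_B^{-1/2}S_B\Sigma_B^{-1/2}$. The known constant $c_{|B|}=\frac n2\E\log\det W_B$ depends only on $n$ and $|B|$. Define
\[
f(B)=-\frac n2\log\det S_B+c_{|B|},\qquad
\Lambda(\cN)=f(B)-\sum_{A\in\cN}f(A),\qquad
\Lambda'(\cN)=\Big(1-\frac{|B|}n\Big)\Lambda(\cN).
\]
Thus $\Lambda(\cN)$ is a log-likelihood ratio, corrected to have mean $nT(\cN)$. Finally, set
\[
D=\lfloor m^2/4\rfloor,\qquad \phi(s)=-\log(1-s)-s\quad(s<1).
\]
The letter $K$ denotes absolute constants that may change from line to line.

\section{Model selection}\label{sec:sel}

\subsection{Theoretical results for cuts and scores}

The first lemma says that a partition with many parts carries much information, and that the weak cuts of a clique form a simple family. An asymptotic form of part (i), for weak correlations, appears in \cite{WangHu}.

\begin{lemma}\label{l:cut}
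Let $\Sigma\in\cC(m,\gamma)$ and let $C$ be a true clique.
\begin{itemize}
\item[(i)] Every partition $\cN$ of $C$ satisfies $\big(1-2\sqrt{T(\cN)}\big)\sum_{A\in\cN}I(A)\le2T(\cN)$.
\item[(ii)] For $\alpha\ge1$, the family $\{A\subset C:I(A)\le\min(1/8,\alpha\gamma)\}$ has Vapnik--Chervonenkis (VC) dimension at most $512\alpha^2$.
\end{itemize}
\end{lemma}

The second lemma compares $\Lambda'$ with a chi-square variable in finite samples.

\begin{lemma}\label{l:mgf}
Let $\cN$ be a partition of $B$, with $|B|\le n/2$. Then $0\le\sum_{A\in\cN}c_{|A|}-c_{|B|}\le d$, and the following hold.
\begin{itemize}
\item[(i)] If $T(\cN)=0$, then $\log\E e^{s\Lambda'(\cN)}\le\frac d2\phi(s)$ for $s<1$. Consequently $P\{\Lambda'(\cN)>\sqrt{dz}+z\}\le e^{-z}$ for $z>0$.
\item[(ii)] For every $\Sigma$, $s>0$ and $0<\eta<1$,
\[
\E\big[e^{-s\Lambda'(\cN)};\,W_B\succeq(1-\eta)\Id\big]\le
\exp\Big\{\frac d2\phi(-s)-\frac{(1-\eta)s}{1+s}(n-|B|)\,T(\cN)\Big\}.
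\]
\end{itemize}
\end{lemma}

The third lemma isolates a noise process whose increments can be bounded without reference to $\Sigma$. Let
\[
G(B)=\frac n2\big(\tr W_B-|B|-\log\det W_B\big)+c_{|B|},\qquad G(\emptyset)=0 .
\]

\begin{lemma}\label{l:inc}
With $R(\cN)=\frac n2(\sum_{A\in\cN}\tr W_A-\tr W_B)$,
\begin{equation}\label{eq:dec}
\Lambda(\cN)=nT(\cN)+R(\cN)+G(B)-\sum_{A\in\cN}G(A).
\end{equation}
If $A\subset B$, $|B|\le m\le n/4$ and $|s|\le1/2$, then $\log\E e^{s(G(B)-G(A))}\le Km|B\setminus A|s^2$.
\end{lemma}

\subsection{Deterministic penalty terms}

We begin with penalties that do not depend on the data, as in \cite{SHLL}. The negative statements below apply to every such function $q_\cM$. It need not be symmetric or a product over cliques.

\begin{thm}\label{t:det}
Fix $\kappa>1$ and $0<\ep<1$. Let $L\ge\log p$, $L\to\infty$ and $m^2+mL=o(n)$. On $\cC_\kappa(m,\gamma)$ the following hold.
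\begin{itemize}
\item[(i)] If $m^2=o(L)$ and $n\gamma\ge(6+\ep)L$, some deterministic penalty is consistent. If $m\ge3$, $L=\log p$ and $n\gamma\le(6-\ep)L$, none is.
\item[(ii)] Let $L=o(m^2)$. If $n\gamma\ge(1+\ep)D\log\kappa$, some deterministic penalty is consistent. If $n\gamma\le(1-\ep)D\log\kappa$, none is.
\item[(iii)] In every case, some deterministic penalty is consistent if $n\gamma\ge K_\kappa(L+m^2)$, where $K_\kappa$ depends only on $\kappa$.
\end{itemize}
\end{thm}

The consistent penalties have the form
\begin{equation}\label{eq:detpen}
q_\cM=\prod_{B\in\cM}1\{|B|\le m\}\,v_{|B|}^{-1}\exp\{c_{|B|}-\theta|B|^2/2+\lambda\},
\end{equation}
with $\theta$ and $\lambda$ given in the proof.

Taking $m=p$ and $\gamma$ fixed gives the extension to $p=o(\sqrt n)$ suggested in \cite{SHLL}. The particular penalty recommended there, $\exp\{-\frac14g^2\log n+\frac12g^2\log g\}$ for each clique of size $g$, does not cover this whole range. To see this, take $\Sigma_{ij}=3\cdot2^{-|i-j|}$ and even $p$ with $p^2\sim n/\sqrt{\log n}$. By Stirling's formula, cutting the single true clique at its midpoint raises the deterministic part of $\log r_p$ by $\frac14p^2\log n-\frac18p^2\log p+O(p^2)\gg n$. The random part changes by only $O_P(n)$.

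\subsection{An optimal penalty term}

In this subsection $L$ is a sequence satisfying
\begin{equation}\label{eq:growth}
L\ge\log(p/m),\qquad L\to\infty,\qquad m\ell+m^{3/2}\sqrt\ell=o(n),\quad\text{where }\ell=L+\log m .
\end{equation}
When $m=o(p)$, the best choice is $L=\log(p/m)$, and then $\ell=\log p$. Define
\begin{equation}\label{eq:Psi}
\tau=\min_{0<s<1}\frac{2L+\frac D2\phi(s)}s,\qquad
\Psi=\min_{s>0}\frac{1+s}s\Big\{s\tau+L+\frac D2\phi(-s)\Big\}.
\end{equation}
On the respective ranges of $s$ we have
\begin{equation}\label{eq:phi}
\frac{s^2}2\le\phi(s)\le\frac{s^2}{2(1-s)},\qquad \frac{s^2}{2(1+s)}\le\phi(-s)\le\frac{s^2}2 .
\end{equation}
These give $\max(2L,\sqrt{2DL})\le\tau\le2L+\sqrt{2DL}$ and $\tau+\sqrt{DL}\le\Psi\le K\tau$. They also give
\[
\Psi\sim(3+2\sqrt2)L\ \text{ if }D=o(L),\qquad \Psi\sim(1+\sqrt2)\sqrt{DL}\ \text{ if }L=o(D),
\]
with asymptotically optimal choices $s=1/\sqrt2$ and $s=2\sqrt{L/D}$.

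\begin{defi}
Fix $0<\ep\le1/4$. A set $B$ is \emph{admissible} if $|B|\le m$ and every partition $\cN$ of $B$ into $k\ge2$ parts satisfies
\[
\Lambda(\cN)\ge\min\{(1+\ep)k\tau/2,\ \ep^2n/8\}.
\]
\end{defi}

Singletons are always admissible. The penalty we propose, and the resulting GFD, are
\begin{equation}\label{eq:pen}
q_\cM=\prod_{B\in\cM}\frac{e^{c_{|B|}}\,1\{B\text{ admissible}\}}{v_{|B|}J_B},\qquad
r_p(\cM|\by)\propto\prod_{B\in\cM}e^{f(B)}\,1\{B\text{ admissible}\}.
\end{equation}
This penalty removes the two causes of loss in Theorem~\ref{t:det}. First, $J_B$ depends on the units of measurement, which produces the term $D\log\kappa$. Second, a deterministic penalty must charge $2\log p$ for a typical merger of two cliques, and so $4\log p$ for forming a triple, although there are only $p^3$ triples. The GFD of the covariance within each model is unchanged. Our main result follows.

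\begin{thm}\label{t:main}
Assume \eqref{eq:growth} and $n\gamma\ge(1+4\ep)\Psi$. Then the penalty \eqref{eq:pen} is consistent on $\cC(m,\gamma)$.
\end{thm}

The threshold $\Psi$ cannot be lowered. The estimators in the next theorem may be randomized, so they include a draw from any fiducial or posterior distribution.

\begin{thm}\label{t:conv}
\begin{itemize}
\item[(i)] Assume \eqref{eq:growth} with $L=\log(p/m)$. If $n\gamma\le(1-\ep)\Psi$ for a fixed $0<\ep<1$, then
\[
\sup_{\hat\cM}\ \inf_{\Sigma\in\cC(m,\gamma)}P_\Sigma(\hat\cM=\cM_0)\to0 .
\]
\item[(ii)] If $m=o(n)$ and $n\gamma=O(m)$, this quantity does not tend to one, whatever $p\ge m$ is.
\end{itemize}
\end{thm}

Part (ii) deals with bounded $p/m$. In that case, if $m^3\log m=o(n^2)$, uniform consistency is possible exactly when $n\gamma/m\to\infty$. For sufficiency, let $L$ grow slowly in Theorem~\ref{t:main}.

\section{Discussion}\label{sec:disc}

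We have shown that the fiducial distribution of the clique structure can be made optimal to the leading constant, and that deterministic penalties fall short of this.

Selection consistency also yields valid confidence regions. Given $\cM_0$, a fiducial draw $\tilde\Sigma$ has independent blocks, and $S_C^{1/2}\tilde\Sigma_C^{-1}S_C^{1/2}$ has the sampling law of $W_C$. Consider the F\"orstner--Moonen distance used in \cite{SHLL}, which is the Euclidean norm of the logarithms of the generalized eigenvalues. The distances from the block diagonal part of $S$ to $\tilde\Sigma$ and to $\Sigma$ then have the same continuous law. Center a ball at the block diagonal part of $S$ for the most probable model, and give it fiducial probability $1-a$. Under any consistent penalty, its coverage tends to $1-a$ uniformly over the class.

The results have limitations. They assume Gaussian data and a known bound $m$. We do not claim that the growth conditions are necessary, or that \eqref{eq:pen} can be sampled in polynomial time. For deterministic penalties with $m^2\asymp\log p$, we have found only the order of the threshold.

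\section{Appendix}

A \emph{split} is a partition of a true clique into $k\ge2$ parts. A set $B$ with $|B|\le m$ is \emph{mixed} if it meets $k\ge2$ true cliques. Its nonempty intersections with them, its \emph{traces}, form a partition $\cN_B$ with $T(\cN_B)=R(\cN_B)=0$. There are at most $pk^m$ splits with $k$ parts, and at most $(p2^m)^k$ mixed sets with $k$ traces.

Every partition of at most $m$ points satisfies
\begin{equation}\label{eq:d}
d\le\min(kD/2,\ m^2).
\end{equation}
Indeed, $d\le D$ if $k=2$, $d\le m^2/3\le3D/2$ if $k=3$, and always $d\le\binom m2\le2D$.

We use the standard bound \cite{DS}
\begin{equation}\label{eq:DS}
P\big\{\|W_B-\Id\|>K\sqrt{(m+x)/n}\big\}\le2e^{-x}\qquad(|B|\le m,\ m+x\le n).
\end{equation}
To prove uniform consistency, it suffices to treat an arbitrary sequence $\Sigma$ in the class, and we may pass to subsequences. We write w.h.p.\ for ``with probability tending to one''. All $o(\cdot)$ terms are uniform over sets and partitions.

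\subsection{Proof of Lemma \ref{l:cut}}

Let $\Omega=\Sigma_C^{-1}$ and $Q(x)=x^T(\Sigma_C\circ\Omega-\Id)x$. The entrywise product $\Sigma_C\circ\Omega$ is the matrix studied by Fiedler \cite{Fiedler}. Its rows sum to one, so adding a constant to all entries of $x$ does not change $Q(x)$. We have $Q(1_A)=\tr(\Sigma_A\Omega_A)-|A|$. The eigenvalues of $\Sigma_A\Omega_A$ are at least one and have product $e^{2I(A)}$. Hence
\begin{equation}\label{eq:Q}
2I(A)\le Q(1_A)\le e^{2I(A)}-1 .
\end{equation}

(i) Let $\lambda_i$ be the eigenvalues of $(\bigoplus_{A\in\cN}\Sigma_A)^{-1}\Sigma_C$. They sum to $|C|$, so
\begin{equation}\label{eq:eig}
2T=\sum_i\phi(1-\lambda_i),\qquad \sum_{A\in\cN}Q(1_A)=\sum_i\Big(\frac1{\lambda_i}-1\Big)=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}.
\end{equation}
We may assume $T<1/4$. By \eqref{eq:phi}, $(\lambda_i-1)^2\le2\max(1,\lambda_i)\phi(1-\lambda_i)$. In particular $\lambda_i\ge1-2\sqrt T$. The last sum in \eqref{eq:eig} is therefore at most $4T/(1-2\sqrt T)$. Now apply \eqref{eq:Q}.

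(ii) The function $I$ is nonnegative, submodular, and invariant under complementation in $C$. The complement of $A\sd A'$ is the union of $A\cap A'$ and the complement of $A\cup A'$. Thus
\[
I(A\sd A')\le I(A\cap A')+I(A\cup A')\le I(A)+I(A').
\]
Put $t=\min(1/8,\alpha\gamma)$, and suppose that the family shatters $2^r$ points, $r\ge1$. Choose members $A_1,\dots,A_r$ that give these points distinct membership patterns. They divide $C$ into $2^r$ nonempty atoms.

Let $A$ be the symmetric difference of a uniformly random subcollection of $A_1,\dots,A_r$, and let $x=1-2\cdot1_A$. Then $I(A)\le rt$. Moreover $\E x_ix_j$ equals one if $i,j$ lie in the same atom, and zero otherwise. By \eqref{eq:Q} and convexity,
\[
2\gamma\,2^r\le\sum_{\text{atoms }B}Q(1_B)=\E Q(x)=4\E Q(1_A)\le4(e^{2rt}-1)\le32t(e^{r/4}-1)\le32\alpha\gamma\,2^{r/2}.
\]
Hence $2^r\le256\alpha^2$, and the VC dimension is at most $512\alpha^2$. \qed

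\subsection{Proof of Lemma \ref{l:mgf}}

Order the coordinates of $B$. Let $Q_j$ be the set of predecessors of $j$, let $P_j$ be the set of predecessors in the same part as $j$, and put $a_j=|Q_j\setminus P_j|$. Let $U_j$ be the residual sum of squares of coordinate $j$ on $Q_j$, divided by that on $P_j$. Let $e^{-2I_j}$ be the corresponding ratio of population conditional variances. Then
\[
\sum_ja_j=d,\qquad\sum_jI_j=T,\qquad\Lambda=-\frac n2\sum_j\log U_j-\mu,\qquad \mu=\sum_{A\in\cN}c_{|A|}-c_{|B|}.
\]
Indices with $a_j=0$ contribute nothing. Given the earlier coordinates, $U_j$ has the law of $\xi/(\xi+\xi')$, with independent $\xi\sim\chi^2_{n-|Q_j|}$ and $\xi'\sim\chi^2_{a_j}(\delta_j)$. The noncentrality is
\[
\delta_j=n\min_b(\beta-b)^TS_{Q_j}(\beta-b)/\sigma^2 .
\]
Here $\beta$ and $\sigma^2$ are the population regression coefficients and residual variance of $j$ on $Q_j$, and $b$ ranges over vectors supported on $P_j$. Put $\nu=n-|B|$ and $h=s\nu/2$.

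(i) If $T=0$, the $U_j$ are independent beta variables. By the integral representation of $\log\Gamma$, the variable $-\log U_j$ is infinitely divisible, with no drift and with L\'evy density
\[
\frac{e^{-(n-|Q_j|)x/2}}x\cdot\frac{1-e^{-a_jx/2}}{1-e^{-x}}\le\frac{a_j}2\,\frac{e^{-\nu x/2}}x,\qquad x>0 .
\]
The inequality holds because the second fraction is at most $a_j/(1+e^{-x/2})\le a_je^{x/4}/2$, and $|Q_j|\le|B|-1$.

Integrating against $x$ and using $\E\Lambda=0$ gives $0\le\mu\le nd/(2\nu)\le d$. The constant $\mu$ does not depend on $\Sigma$, so this bound always holds. Integrating against $e^{hx}-1-hx\ge0$ and summing over $j$ gives the bound $\frac d2\phi(s)$. Chernoff's inequality and \eqref{eq:phi} give the tail bound.

(ii) Let $\E_0$ denote expectation when $T=0$. Put $c=(n-|P_j|)/2$, and take independent $V\sim\mathrm{Beta}(h,c)$ and $\zeta\sim\mathrm{Gamma}(h+c)$. Then $V\zeta\sim\mathrm{Gamma}(h)$.

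Write $\xi'$ as $\chi^2_{a_j+2N}$, with $N$ Poisson of mean $\delta_j/2$. Given $N$, the $h$th moment of $U_j$ is $\E_0U_j^h$ times $(c)_N/(c+h)_N=\E[(1-V)^N\mid N]$, where $(c)_N$ is the rising factorial. Averaging over $N$ and applying Jensen's inequality in $\zeta$,
\[
\frac{\E[U_j^h\mid\text{past}]}{\E_0U_j^h}=\E e^{-\delta_jV/2}\le\Big(1+\frac{\delta_j}{2(h+c)}\Big)^{-h}.
\]
On the event $\{W_{Q_j}\succeq(1-\eta)\Id\}$ we have $\delta_j\ge(1-\eta)n(e^{2I_j}-1)$. Also $2(h+c)\le(1+s)n$, and $1+\rho(y-1)\ge y^\rho$ for $0<\rho<1$. So on this event the ratio is at most $\exp\{-2h(1-\eta)I_j/(1+s)\}$.

These events are determined by the past, and each contains $\{W_B\succeq(1-\eta)\Id\}$. Condition successively, and apply (i) at $-s$ to the product of the null moments. \qed

\subsection{Proof of Lemma \ref{l:inc}}

Identity \eqref{eq:dec} follows from the definitions. List the coordinates of $A$ first, and whiten by the Cholesky factor of $\Sigma_B$. By Bartlett's decomposition, $G(B)-G(A)$ is the centered sum, over $|A|<j\le|B|$, of the independent variables
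\[
\tfrac12\chi^2_{j-1}\quad\text{and}\quad\zeta_j-\tfrac n2\log\zeta_j,\qquad\zeta_j\sim\mathrm{Gamma}\big((n-j+1)/2\big).
\]
After centering, the first has cumulant generating function $(j-1)\phi(s)/2\le Kms^2$.

With $z=(n-j+1-sn)/2\ge n/8$, the cumulant generating function of the second is $\log\Gamma(z)-z\log(1-s)$, up to a constant. Since $(\log\Gamma)''(z)\le z^{-1}+z^{-2}$, its second derivative in $s$ is at most
\[
\frac1z\Big(\frac n2-\frac z{1-s}\Big)^2+\frac{n^2}{4z^2}=\frac{(j-1)^2}{4z(1-s)^2}+\frac{n^2}{4z^2}\le Km .
\]
Summing over $j$ completes the proof. \qed

\medskip
We also record the law of $R$. In whitened coordinates, $\tr W_A=\tr(W_BP_A)$ for an orthogonal projection $P_A$. The matrix $\sum_AP_A$ has the eigenvalues $\lambda_i$ of \eqref{eq:eig}. Therefore
\begin{equation}\label{eq:R}
R(\cN)=\frac12\sum_i(\lambda_i-1)(\xi_i-n),
\end{equation}
where the $\xi_i$ are independent $\chi^2_n$ variables with $|\xi_i/n-1|\le\|W_B-\Id\|$. In particular, for a single partition with bounded $k$ and $T$,
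\begin{equation}\label{eq:single}
\Lambda(\cN)=nT+O_P(m+\sqrt{nT}).
\end{equation}

\subsection{Proof of Theorem \ref{t:det}}

By \eqref{eq:DS} and $mL=o(n)$, w.h.p.\ $\|W_B-\Id\|\le\eta$ for all $|B|\le m$, for some $\eta\to0$. We work on this event.

Write any deterministic penalty as $q_\cM=e^{-\beta(\cM)}\prod_Be^{c_{|B|}}/v_{|B|}$. Suppose that $\cM'$ arises from $\cM$ by merging the parts of $\cN$ into one set $B$. Call $\beta(\cM')-\beta(\cM)$ the \emph{cost} of this merger. By \eqref{eq:gfd} and the first assertion of Lemma~\ref{l:mgf},
\begin{equation}\label{eq:merge}
\log\frac{r_p(\cM'|\by)}{r_p(\cM|\by)}=\Lambda'(\cN)+\sum_{A\in\cN}\frac{|B|-|A|}2\log\det\Sigma_A+o(d)-\text{cost}.
\end{equation}
The sum over $A$ lies in $[0,d\log\kappa]$.

\paragraph{Sufficiency.}
Fix $s,t\in(0,1)$ and $\delta\in(0,1/2)$. In \eqref{eq:detpen} take
\[
\theta=\log\kappa+\phi(s)/s,\qquad\lambda=2(1+\delta)(L+m)/s .
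\]
The cost is then $\theta d+(k-1)\lambda$. Denote the left side of \eqref{eq:merge} by $F(\cN)$. A model is determined by its mixed cliques together with its common refinement with $\cM_0$. Hence
\[
\frac1{r_p(\cM_0|\by)}\le\exp\Big\{\sum_{B\text{ mixed}}e^{F(\cN_B)}+\sum_{\cN\text{ split}}e^{-F(\cN)}\Big\}.
\]
We show that both sums tend to zero in probability, using the subadditivity of $x^s$ and $x^t$. By Lemma~\ref{l:mgf}(i), the $s$th moment of the first sum, restricted to our event, is at most $\sum_{k\ge2}(p2^m)^ke^{-s(k-1)\lambda}\to0$.

By Lemma~\ref{l:mgf}(ii) and $pk^m\le e^{L+km}$, the restricted $t$th moment of the second sum is at most
\[
\sum_{k=2}^m\max_{|\cN|=k}\exp\Big[t\Big\{(k-1)\lambda+\frac{L+km}t+(\theta+t)d-(1-o(1))\frac{nT(\cN)}{1+t}\Big\}\Big].
\]
By \eqref{eq:d}, the positive terms in braces total $o(n)$. They also total at most $k\Pi/2$, where
\[
\Pi=2\max(\lambda,L/t)+2m/t+(\theta+t)D .
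\]
Lemma~\ref{l:cut}(i) gives $T\ge\min\{(1-\delta)k\gamma/2,\delta^2/4\}$. So the moment tends to zero if $(1-2\delta)n\gamma\ge(1+t)\Pi$. This proves (iii).

If $m^2=o(L)$, take $t=1/2$. Then $(1+t)\Pi\sim6(1+\delta)L/s$, and it suffices to take $s$ near one and $\delta$ small. If $L=o(m^2)$, then $\Pi\sim(\theta+t)D$, and it suffices to take $s,t,\delta$ small.

\paragraph{Necessity in (i).}
The class grows as $\gamma$ decreases, so let $n\gamma=(6-\ep)L$. Suppose that some penalty is consistent. Fix a small $\delta>0$ and put $h=\lfloor p/9\rfloor$. We use only cliques of size at most three, so \eqref{eq:merge} equals $\Lambda'+O(1)-\text{cost}$, and \eqref{eq:single} applies with $m=3$.

Each such model is the true model of a matrix in the class. Take variances $\sqrt\kappa$ and a small fixed positive correlation within cliques. In particular, $\beta$ is eventually finite on all these models.

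Consider a sequence of such models, each with at least $h$ singletons and $h$ pairs. We claim that, among the mergers of a singleton with a singleton or a pair, the fraction costing at most $(2-\delta)L$ tends to zero.

To prove this, let the model be true. The statistic $\Lambda$ of a merger depends only on the subspaces of $\mathbb R^n$ spanned by the data of the two cliques. These subspaces are independent and uniformly distributed, so the statistics are pairwise independent. Each equals $-\frac n2\log U+O(1)$, with $U\sim\mathrm{Beta}(\frac{n-a}2,\frac a2)$ and $a\in\{1,2\}$. Integration of the beta density shows that it exceeds $(2-\delta/2)L$ with probability $p^{-2+\delta/2+o(1)}$. If a fixed fraction of the mergers cost at most $(2-\delta)L$, Chebyshev's inequality would give, w.h.p., a model more probable than the true one. This proves the claim.

Now choose $\cM$ uniformly among the models with $h$ triples, $h$ pairs and $p-5h$ singletons. Choose one of its triples uniformly. Detach a uniformly chosen element to obtain $\cM_1$, and separate the remaining two to obtain $\cM_2$. By symmetry, given $\cM_1$, the merger leading to $\cM$ is uniform among those of its kind. The same holds, given $\cM_2$, for the merger leading to $\cM_1$. By the claim, $\beta(\cM)-\beta(\cM_2)\ge(4-2\delta)L$ w.h.p. Thus there is a model $\cM$ for which at least $h/2$ triples satisfy this inequality.

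Let this $\cM$ be true, and lower the common correlation in each triple to the value $\rho>0$ at which its cuts have information $\gamma$. For the partition of a triple into singletons,
\[
\gamma=-\tfrac12\log\Big(1-\frac{2\rho^2}{1+\rho}\Big)\sim\rho^2,\qquad T=-\tfrac12\log(1-3\rho^2+2\rho^3)\sim\tfrac32\rho^2 .
\]
Let $P$ be the law of the data of one triple. Let $P'$ be the law with correlation $\rho'>0$, where $\frac32n\rho'^2=(4-4\delta)L$. By \eqref{eq:single}, the event $H=\{\Lambda'\le(4-3\delta)L\}$ has $P'(H)\to1$. The Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(P'\|P)\sim\tfrac32n(\rho-\rho')^2\sim\big(\sqrt{9-3\ep/2}-\sqrt{4-4\delta}\big)^2L .
\]
For small $\delta$ the coefficient of $L$ is less than one. Data processing gives $\log P(H)\ge-(\mathrm{KL}+\log2)/P'(H)$, so $hP(H)\to\infty$. The triples are independent, so w.h.p.\ $H$ occurs for one of the $h/2$ triples. Separating that triple increases $r_p$, which contradicts consistency.

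\paragraph{Necessity in (ii).}
Let $n\gamma=(1-\ep)D\log\kappa$. Divide $\{1,\dots,m\}$ into two intervals of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $H_\rho$ be the correlation matrix with correlation $\delta$ between neighbors within an interval, $\rho$ between the two neighbors that join the intervals, and zero elsewhere. Choose $\rho$ with $-\frac12\log(1-\rho^2)=\gamma$.

For small $\delta$, both $\kappa H_0/(1+2\delta)$ and $H_\rho/(1-2\delta)$ belong to the class. Their true models differ by the merger of the two intervals, for which $d=D$. For the second matrix, this partition has
\[
T\le-\tfrac12\log\{1-\rho^2/(1-2\delta)^2\}\le(1+K\delta)\gamma .
\]
Apply \eqref{eq:merge} and \eqref{eq:single}. Consistency at the first matrix forces the cost to be at least $D(\log\kappa-K\delta)$. Consistency at the second forces it to be at most $(1+K\delta)n\gamma+K\delta D$. These are incompatible for small $\delta$. \qed

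\subsection{A chaining bound}

We need a version of Dudley's chaining argument. For a finite family $\cB$ of sets, a $\delta$-net is a subfamily such that every $B\in\cB$ has $|B\sd B'|\le\delta m$ for some $B'$ in the subfamily. Let $H(\delta)$ be the logarithm of the least size of a $\delta$-net.

\begin{lemma}\label{l:chain}
Suppose that $\log\E e^{s(X(B)-X(B'))}\le Km|B\sd B'|s^2$ for $B,B'\in\cB$ and $|s|\le1/8$. Let $0<\delta\le1$, $\delta_j=4^{-j}\delta$ and $x\ge1$. With probability at least $1-Ke^{-x}$,
\[
\max_{|B\sd B'|\le\delta m}|X(B)-X(B')|\le K\Big\{m\sqrt{\delta x}+x+\log|\cB|+m\sum_{j\ge0}\sqrt{\delta_jH(\delta_j)}\Big\}.
\]
\end{lemma}

\begin{proof}
An increment over distance at most $\delta'm$ exceeds $K(m\sqrt{\delta'z}+z)$ in absolute value with probability at most $2e^{-z}$. Put $y=x+\log|\cB|$, and let $J\ge0$ be the first index with $m^2\delta_J\le y$. Fix nets of least size.

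Link each set to a nearest point of the $\delta_J$-net. With $z=y$, these links contribute at most $Ky$. For $1\le j\le J$, link each point of the $\delta_j$-net to a nearest point of the $\delta_{j-1}$-net, and use $z=x+j+H(\delta_j)$. Since $1\le x+H(\delta_j)\le y<m^2\delta_{j-1}$, these links contribute at most $Km\sqrt{\delta_j}\{\sqrt{x+H(\delta_j)}+j\}$.

The chains from $B$ and $B'$ end at points of the $\delta$-net within distance $4\delta m$ of each other. For such pairs use $z=x+2H(\delta)\le2y$. A union bound and summation over $j$ finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

Note that $\log p\le\ell$. By \eqref{eq:DS}, w.h.p.\ $\|W_C-\Id\|\le\eta$ for all true cliques $C$, for some $\eta\to0$. We work on this event. By Lemma~\ref{l:cut}(i) and $(1-\ep)(1+4\ep)\ge1+2\ep$, every split satisfies
\begin{equation}\label{eq:T}
T>\ep^2/4\qquad\text{or}\qquad nT\ge(1+2\ep)k\Psi/2 .
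\end{equation}
Along a subsequence, either $D=O(L)$ or $L=o(D)$.

\subsubsection*{Small cliques: $D=O(L)$}

Here $m\log m=o(L)$, $\log p\le(1+o(1))L$ and $m\Psi=o(n)$. So the admissibility level is $(1+\ep)k\tau/2$, and the second inequality in \eqref{eq:T} holds for all splits.

Apply Lemma~\ref{l:mgf}(i) and \eqref{eq:d} with the value of $s$ that defines $\tau$. A given mixed set is admissible with probability at most
\[
\exp\Big\{-\frac k2\Big[(1+\ep/2)s\tau-\frac D2\phi(s)\Big]\Big\}\le e^{-(1+\ep/2)kL}.
\]
Apply Lemma~\ref{l:mgf}(ii) with the value of $s$ that defines $\Psi$. A given split has $\Lambda<(1+\ep)k\tau/2$ with probability at most
\[
\exp\Big\{\frac k2\Big[(1+\ep)s\tau+\frac D2\phi(-s)-(1+\ep)\frac{s\Psi}{1+s}\Big]\Big\}\le e^{-(1+\ep)kL/2}.
\]
By union bounds, w.h.p.\ neither event occurs for any mixed set or split. All true cliques are then admissible, and only refinements of $\cM_0$ have positive probability. Since $\tau\ge2L$,
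\[
1/r_p(\cM_0|\by)\le\Big(1+\sum_{k=2}^mk^me^{-kL}\Big)^p\to1 .
\]

\subsubsection*{Large cliques: $L=o(D)$}

Here $\Psi\asymp m\sqrt L$, $m+\ell=o(\Psi)$, $\Psi-\tau\sim\sqrt{DL}$ and $\tau/\Psi\to2-\sqrt2\in(\frac12,\frac34)$. Put $w=\sqrt{m\ell}+\ell$, so that $mw=o(n)$.

\paragraph{Step 1: weak and strong pieces.}
For a piece $A$ let
\[
u(A)=n\min\{I(A),\,|A|/(8m)\}.
\]
Call $A$ \emph{weak} if $I(A)\le|A|/(8m)$, and \emph{strong} otherwise. The \emph{level} of a weak piece is $\alpha(A)=1+\lfloor u(A)/\Psi\rfloor$. Every partition of a true clique satisfies
\begin{equation}\label{eq:u}
\sum_{A\in\cN}u(A)\le4nT(\cN).
\end{equation}
If $T\le1/16$, this follows from Lemma~\ref{l:cut}(i). Otherwise it holds because the left side is at most $n/8$.

Collect the true cliques into at most $p/m+1\le2e^L$ groups, each with at most $2m$ coordinates. For a group $g$ and an integer $\alpha\ge1$, let $\cF_{g,\alpha}$ be the family of its pieces with $I(A)\le\min(1/8,\alpha\Psi/n)$. This family contains $\emptyset$, the true cliques of the group, and its weak pieces of level at most $\alpha$.

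A shattered set lies in a single true clique. So $\cF_{g,\alpha}$ has VC dimension at most $512\alpha^2$, by Lemma~\ref{l:cut}(ii). Haussler's theorem \cite{Haussler} says that a family of VC dimension $V$ on $N$ points, with mutual distances at least $\delta N$, has at most $e(V+1)(2e/\delta)^V$ members. Thus $\cF_{g,\alpha}$ satisfies
\begin{equation}\label{eq:H}
H(\delta)\le K\alpha^2\log(e/\delta),\qquad\log|\cF_{g,\alpha}|\le2m .
\end{equation}

\paragraph{Step 2: three uniform bounds.}
For each fixed $\delta\in(0,1]$, w.h.p.
\begin{align}
|G(B)|&\le K|B|w&&\text{for all }|B|\le m,\label{eq:crude}\\
|G(A)-G(A')|&\le\{K\sqrt\delta+o(1)\alpha\}\Psi&&\text{for all }g,\alpha\text{ and }A,A'\in\cF_{g,\alpha},\ |A\sd A'|\le\delta m,\label{eq:osc}\\
|R(\cN)|&\le o(1)\,nT(\cN)&&\text{for all splits}.\label{eq:lin}
\end{align}
For \eqref{eq:crude}, use Lemma~\ref{l:inc} with $A=\emptyset$ and tail probability $2e^{-3|B|\ell}$.

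For \eqref{eq:osc}, use Lemma~\ref{l:chain} with \eqref{eq:H} and $x=2L+\alpha$. Its hypothesis follows from Lemma~\ref{l:inc} and the Cauchy--Schwarz inequality, by passing through $A\cap A'$.

For \eqref{eq:lin}, use \eqref{eq:R} and \eqref{eq:eig}. If $\lambda_i>2$, then $\lambda_i-1\le K\phi(1-\lambda_i)$, so these terms total at most $K\eta nT$ in absolute value. The other terms satisfy $\sum(\lambda_i-1)^2\le8T$. By Bernstein's inequality, their total exceeds $K(\sqrt{nTx}+x)$ in absolute value with probability at most $2e^{-x}$. The choice $x=3\ell+m\log k$ permits a union bound over splits. It is $o(\min(k\Psi,n))$, and hence $o(nT)$ by \eqref{eq:T}.

\paragraph{Step 3: splits.}
We show that w.h.p.
\begin{equation}\label{eq:split}
\Lambda(\cN)\ge(\tau/\Psi)\,nT(\cN)\quad\text{for all splits }\cN .
\end{equation}
If $T>\ep^2/4$, then \eqref{eq:dec}, \eqref{eq:crude} and \eqref{eq:lin} give $\Lambda=(1+o(1))nT$. So assume $T\le\ep^2/4$. Then $k\Psi\le2nT$.

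Let $\cN$ partition $C$. A strong part has $|G(A)|=o(u(A))$ by \eqref{eq:crude}. Compare the weak parts, and $C$, with $\emptyset$ by \eqref{eq:osc}. Use radius $\delta$ for parts of size at most $\delta m$, and radius $1$ for $C$ and the at most $1/\delta$ larger parts. By \eqref{eq:u} and \eqref{eq:lin},
\[
|\Lambda-nT|\le\{K\sqrt\delta+o(1)\}nT+K\Psi/\delta .
\]
Taking $\delta$ small, we find an absolute integer $\alpha_0$ such that $\Lambda\ge\frac34nT$ whenever $nT>\alpha_0\Psi$.

It remains to treat $nT\le\alpha_0\Psi$. Then $k\le2\alpha_0$, and by Lemma~\ref{l:cut}(i) all parts lie in $\cF_{g,4\alpha_0}$. Fix a new $\delta$. For each $g$ and $k$, \eqref{eq:H} provides a bounded number of nonrandom representatives among these splits, with the following property. Each split $(A_1,\dots,A_k)$ has a representative $(A_1',\dots,A_k')$ with $|A_i\sd A_i'|\le\delta m/k$ for all $i$. By \eqref{eq:osc} and \eqref{eq:lin}, the values of $\Lambda-nT$ at a split and at its representative differ by at most $\{K\sqrt\delta+o(1)\}\Psi$.

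At a representative, apply Lemma~\ref{l:mgf}(ii) with $s=2\sqrt{L/D}\to0$. Since $snT=O(L)$,
\[
P\big\{\Lambda-nT<-(1+\ep)k\sqrt{DL}/2\big\}\le\exp\{-(1+\ep)kL+kL/2+o(L)\}\le e^{-(1+\ep)L}.
\]
There are $O(e^L)$ representatives. For small enough $\delta$, therefore, w.h.p.\ all remaining splits satisfy
\[
\Lambda\ge nT-(1+2\ep)\frac k2(\Psi-\tau)\ge nT-\frac{nT}\Psi(\Psi-\tau).
\]
This proves \eqref{eq:split}. By \eqref{eq:T} and $\tau/\Psi>1/2$, all true cliques are admissible.

\paragraph{Step 4: mixed sets.}
For $|B|\le m$ put $X(B)=G(B)-\sum_{C\in\cM_0}G(B\cap C)$. For mixed $B$ this equals $\Lambda(\cN_B)$. The process $X$ satisfies the hypothesis of Lemma~\ref{l:chain}. To check this, pass through $B\cap B'$, and use Lemma~\ref{l:inc}, the independence of the true cliques, and H\"older's inequality.

Let $b$ be the total size of the strong traces of a mixed set. The \emph{type} of the set consists of its number $k$ of traces, the list of groups and levels $(g_i,\alpha_i)$ of its weak traces, and the integer $\beta=\lceil bw/m\rceil$. Let $\cB$ be the family of mixed sets of one type, and put
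\[
\alpha=\beta+\sum_i\alpha_i,\qquad\bar b=\beta m/w,\qquad x=(1+\ep/4)kL+\alpha .
\]
The sum of $e^{-x}$ over all types is at most $\sum_{k\ge2}2(k+1)(2e^L)^ke^{-(1+\ep/4)kL}\to0$.

To cover $\cB$, approximate the $i$th weak trace at radius $\delta\alpha_i/(4\alpha)$. Replace the union of the strong traces by $\emptyset$ if $\bar b\le\delta m/4$. Otherwise list its at most $(p+1)^{\bar b}$ possible values. Choosing one member of $\cB$ for each approximation that occurs gives a $\delta$-net. By \eqref{eq:H} and $\alpha_i^2\log(\alpha/\alpha_i)\le\alpha_i\alpha$,
\[
H(\delta)\le K\alpha^2\log(e/\delta)+2\bar b\ell\,1\{\delta m<4\bar b\}.
\]
Since $\bar b^2\ell\le\beta^2m$ and $\bar b\ell\le\beta m$, we obtain
\[
H(\delta)\le K\alpha^2/\delta,\qquad\sum_j\sqrt{\delta_jH(\delta_j)}\le K\alpha,\qquad\log|\cB|\le2m\alpha .
\]

Apply Lemma~\ref{l:mgf}(i) on a $\delta$-net, with $z=x+H(\delta)\le2kL+3m\alpha$. By \eqref{eq:d} and $\tau\ge\sqrt{2DL}$,
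\[
\sqrt{dz}\le(1+\ep/8)k\tau/2+Km\alpha/\sqrt\delta .
\]
By Lemma~\ref{l:chain}, passing from the net to $\cB$ adds at most $K(m\sqrt{\delta kL}+kL+m\alpha)$. Choose $\delta$ small in terms of $\ep$. Then w.h.p., for all mixed sets,
\[
X(B)\le(1+\ep/4)k\tau/2+K_\ep m\alpha .
\]
Put $U(B)=\sum_{A\in\cN_B}u(A)$. We have $m\alpha\le m(k+1)+mU(B)/\Psi+bw$ and $bw\le8(mw/n)U(B)$. Hence
\[
X(B)\le(1+\ep/2)k\tau/2+o(1)U(B).
\]
By \eqref{eq:crude}, $X(B)=o(n)$. So an admissible mixed set must have $X(B)\ge(1+\ep)k\tau/2$. It follows that
\begin{equation}\label{eq:mixed}
0\le X(B)\le o(1)U(B)\quad\text{and}\quad k\tau\le o(1)U(B)\qquad\text{for all admissible mixed }B .
\end{equation}

\paragraph{Step 5: summation over models.}
Let $\cM$ have positive probability, and let $\cN$ be its common refinement with $\cM_0$. Then $T(\cN)$ is the sum of the total correlations of the splits that $\cN$ induces. By \eqref{eq:u}, \eqref{eq:split} and \eqref{eq:mixed},
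\[
\log\frac{r_p(\cM|\by)}{r_p(\cM_0|\by)}=\sum_{B\in\cM\text{ mixed}}X(B)-\sum_{C\in\cM_0}\Lambda(\cN|_C)\le-\Big(\frac12-o(1)\Big)nT(\cN).
\]
By \eqref{eq:u} and \eqref{eq:mixed}, the mixed cliques of $\cM$ have at most $o(1)nT(\cN)/\tau$ traces in total. In particular, $\cN=\cM_0$ forces $\cM=\cM_0$.

Given $\cN$, we can specify $\cM$ by listing, for each of these traces, one of its coordinates and the least coordinate of its clique in $\cM$. Since $\log p\le\tau$, there are at most $e^{o(1)nT(\cN)}$ choices. By \eqref{eq:T},
\[
\frac1{r_p(\cM_0|\by)}\le\sum_\cN e^{-nT(\cN)/3}\le\Big(1+\sum_{k=2}^mk^me^{-\min(k\Psi/6,\ \ep^2n/12)}\Big)^p\to1,
\]
because $\ell+m\log k=o(\min(k\Psi,n))$. \qed

\subsection{Proof of Theorem \ref{t:conv}}

We first show that the Chernoff bounds in \eqref{eq:Psi} are sharp.

\begin{lemma}\label{l:chi}
If $L\to\infty$ and $0<g<1$ is fixed, then
\[
P\{\chi^2_D>D+2g\tau\}\ge e^{-(2g+o(1))L},\qquad P\{\chi^2_D(2g\Psi)<D+2g\tau\}\ge e^{-(g+o(1))L}.
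\]
\end{lemma}

\begin{proof}
Along a subsequence, $L/\Psi\to\sigma$, $DL/\Psi^2\to v$ and $\tau/\Psi\to\bar\tau>0$, with $\sigma+v>0$. For $a\in\{0,g\}$ let $\xi_a=(\chi^2_D(2a\Psi)-D)/(2\Psi)$. Then
\[
L^{-1}\log\E e^{tL\xi_a}\to k_a(t)=\frac v{2\sigma^2}\phi(\sigma t)+\frac{at}{1-\sigma t}\qquad(\sigma t<1),
\]
and the limit is infinite for $\sigma t\ge1$. If $\sigma=0$, the first term means $vt^2/4$.

Unless $a=v=0$, the function $k_a$ is lower semicontinuous, differentiable on its domain, and steep. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} then gives a large deviation principle with speed $L$. Its rate is the Legendre transform of $k_a$, which is continuous on $(0,\infty)$.

By \eqref{eq:Psi}, for $t\ge0$,
\[
t\bar\tau-k_0(t)\le2,\qquad\frac t{1+\sigma t}-t\bar\tau-k_0(-t)\le1 .
\]
Since $k_0\ge0$, the two rates satisfy
\[
\sup_{t\ge0}\{tg\bar\tau-k_0(t)\}\le2g,\qquad\sup_{t\ge0}\{-tg\bar\tau-k_g(-t)\}\le g .
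\]
In the remaining case $a=v=0$, we have $D=o(L)$ and $\tau\sim2L$. The first bound then follows by comparison with $\chi_1^2$.
\end{proof}

\paragraph{The prior.}
For (i) we may take $n\gamma=(1-\ep)\Psi$, so that $\gamma\to0$. Put $q=\lfloor p/m\rfloor\sim e^L$ and $r^2=e^{2\gamma}-1$. Form $q$ left sets of size $\lfloor m/2\rfloor$ and $q$ right sets of size $\lceil m/2\rceil$. Any other coordinates are independent singletons. Choose a uniform matching with $\lfloor q/2\rfloor$ edges between left and right sets.

Each left set receives a standard normal matrix $X_i$ with $n$ rows. A right set receives $Y_j=E_j$ if it is unmatched, and $Y_j=X_i\Theta_j+E_j$ if it is matched to $i$. The $E_j$ are standard normal, and the $\Theta_j$ are uniform on the Frobenius sphere of radius $r$ in $\mathbb R^D$. All $X_i,E_j,\Theta_j$ are independent. The observed data are the $X_i$ and $Y_j$, each multiplied on the right by the square root of the correlation matrix with off-diagonal entries $1/2$. This map is known and invertible.

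For large $n$, all correlations within a left or right set are at least $1/4$. The information between two matched sets is $\frac12\log\det(\Id+\Theta^T\Theta)\ge\gamma$. So the covariance matrix lies in $\cC(m,\gamma)$, and $\cM_0$ determines the matching.

Let $P_0$ and $P_1$ be the laws of an unmatched and a matched pair $(X,Y)$. Their likelihood ratio is
\[
Z(x,y)=\E_\Theta\exp\{\langle y,x\Theta\rangle-\|x\Theta\|_F^2/2\}.
\]
The posterior probability of a matching is proportional to the product of $Z$ over its edges. Let $M$ be the maximum of $Z$ over the $h^2$ pairs with both ends unmatched, where $h=\lceil q/2\rceil$. It suffices to show that w.h.p.\ some true edge has $Z<M$. In that event, exchanging the two edges raises the posterior probability, so even the Bayes rule fails.

\paragraph{Reduction to a test.}
The function $Z$ is real analytic and nonconstant, so $M$ has no atoms. Fix $\delta\in(0,1)$ and choose $z$ with $P(M\le z)=\delta$. Put $H=\{Z>z\}$ and
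\[
\mathcal X=\{x:P_0(H\mid X=x)>L/q\},\qquad\mathcal Y=\{y:P_0(H\mid Y=y)>L/q\}.
\]
Let $H'=H\cap\{X\notin\mathcal X,\,Y\notin\mathcal Y\}$. We claim that, for large $n$,
\begin{equation}\label{eq:small}
P_0(\mathcal X)\le L/q,\qquad P_0(\mathcal Y)\le L/q,\qquad P_0(H')\le L^2/q^2 .
\end{equation}
If the first or second bound failed, we would have $P(M\le z)\le2(1-L/q)^h\to0$. The number of the $h^2$ pairs that fall in $H'$ has mean $h^2P_0(H')$, and variance at most $1+2L$ times its mean. If the third bound failed, Chebyshev's inequality would again give $P(M\le z)\to0$. This proves \eqref{eq:small}.

Put $g=1-\ep/2$ and $n'=2g\Psi/r^2$. Then $n'/n\to g/(1-\ep)>1$, so $X^TX\preceq n'\Id$ w.h.p. By Markov's inequality, with probability at least $1/2$ the matrix $X=x$ satisfies both this bound and $P_0(H'\mid x)\le4L^2/q^2$.

For such $x$, we can simulate $Y$ from the $D$-dimensional observation $\xi=\sqrt{n'}\,\Theta+E'$ by
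\begin{equation}\label{eq:sim}
Y=x\xi/\sqrt{n'}+(\Id-xx^T/n')^{1/2}E'' .
\end{equation}
Here $E',E''$ are independent standard normal matrices, and $\Theta=0$ under $P_0$. The likelihood ratio of $\xi$ increases with $\|\xi\|_F$. By the Neyman--Pearson lemma, the best tests based on $\xi$ are therefore chi-square tests.

By Lemma~\ref{l:chi}, the chi-square test with critical value $D+2g\tau$ has size greater than $4L^2/q^2$. Its power is thus at least the conditional power of $H'$. The second bound of that lemma gives
\begin{equation}\label{eq:miss}
1-P_1(H')\ge e^{-(g+o(1))L}.
\end{equation}

\paragraph{Removing $\mathcal X$ and $\mathcal Y$.}
Clearly $P_1(\mathcal X)=P_0(\mathcal X)$. Given $\Theta$, the rows of $Y$ have covariance $\Id+V$, where $V=\Theta^T\Theta$ and $\|V\|\le r^2\to0$. For fixed $c>1$, the $c$th moment under $P_0$ of their likelihood ratio is
\[
\det(\Id+V)^{-n(c-1)/2}\det\{\Id-(c-1)V\}^{-n/2}\le\exp(K_c\,n\|V\|_F^2).
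\]
We check that $n\|V\|_F^2=o(L)$ with probability at least $1-e^{-L}$. Along a subsequence with $D=O(L)$, this holds surely, since $nr^4=O(L^2/n)$. If $L=o(D)$, write $\Theta$ as a normalized Gaussian matrix. Gaussian norm concentration gives $\|V\|\le Kr^2(m+L)/D$ with the required probability. Then $n\|V\|_F^2\le nr^2\|V\|=O(L(m+L)/n)=o(L)$.

By H\"older's inequality, $P_1(\mathcal Y)\le e^{-L}+e^{o(L)}(L/q)^{1-1/c}$. Choose $c$ with $1-1/c>g$. Then \eqref{eq:miss} gives $P_1(Z\le z)\ge e^{-(g+o(1))L}$, so $qP_1(Z\le z)\to\infty$.

The true edges are independent, so w.h.p.\ one of them has $Z\le z$. The Bayes rule therefore succeeds with probability at most $\delta+o(1)$. Since $\delta$ is arbitrary, (i) follows.

\paragraph{Part (ii).}
Use one left set and one right set, and apply \eqref{eq:sim} with $n'=2n$. The noncentrality is $\mu=n'r^2=O(\sqrt D)$. The likelihood ratio of $\xi$ has null second moment
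\[
\E e^{\mu\langle\omega,\omega'\rangle}\le e^{\mu^2/(2D)}=O(1),
\]
where $\omega,\omega'$ are independent uniform unit vectors in $\mathbb R^D$. By the Cauchy--Schwarz inequality, every test of $P_0$ against $P_1$ with vanishing size has vanishing power. The two hypotheses have different true models, so no estimator is uniformly consistent. \qed

\end{document}
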